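\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand*\der{\mathop{}\!\mathrm{d}}

\title{\Large On the large deviations of the derivative of the zeta function\\ at its zeros, under the Riemann hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assume the Riemann hypothesis. We study $\log\zeta'(\rho)$, for zeros $\rho$ of height about $T$, at deviations up to any fixed multiple of $\log\log T$. With no hypothesis on zero spacing, we show that the right tail of the real part and both tails of the imaginary part have exactly Gaussian order. For deviations $o(\log\log T)$, the ratio to the Gaussian tail is asymptotically between $2/3$ and $1$ in the first case and tends to $1$ in the second. At the level of the second moment, local averages of the first ratio tend to the moment coefficient $1/12$. For well-spaced zeros we prove a two-sided local estimate which reaches into the left tail. We obtain $\sum|\zeta'(\rho)|^{2k}\asymp T(\log T)^{(k+1)^2}$ for every $k>-1/2$, when the sum is over zeros at distance at least $\delta/\log T$ from all others, with $0<\delta\le\pi$ fixed. The same estimate holds for every real $k$ over a suitable family of positive density.
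\end{abstract}

\section{Introduction}
\subsection{Background}

Let $P_N$ be the characteristic polynomial of a Haar unitary matrix of size $N$, and let $e^{i\theta_1}$ be an eigenvalue. Hughes, Keating and O'Connell~\cite{HKO} showed that $\log|P_N'(\theta_1)|-\log N$ is asymptotically Gaussian with variance $\frac12\log N$. Bailey and Ortiz~\cite{BO} followed this law, and that of the argument, into the tails. At a deviation $k\log N$ they find that the Gaussian approximation persists when $k\to0$, whereas for fixed $k>0$ it is corrected by a moment coefficient. For the modulus the coefficient is $f_k=\mathcal G^2(k+2)/\mathcal G(2k+3)$, with $\mathcal G$ the Barnes function. They propose that the same holds for the Riemann zeta function and its derivative.

We assume the Riemann hypothesis (RH) throughout. A proof of RH has been announced by Alp\"oge (see the discussion in~\cite{Hug}), but we keep it as a stated assumption. Put
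\[
\ell=\log T,\qquad L=\log\log T,\qquad \Psi(V)=\int_V^\infty e^{-v^2/L}\frac{\der v}{\sqrt{\pi L}}.
\]
Let $\mathcal Z$ be the multiset of ordinates $\gamma\in(T,2T]$ of zeros $\rho=\frac12+i\gamma$. Write $\PP_T$ and $\EE_T$ for the uniform probability and mean on $\mathcal Z$. Define $Z=Z(\gamma)$ by
\[
\RE Z=\log\frac{|\zeta'(\rho)|}{\log T},\qquad \IM Z=\lim_{\sigma\downarrow1/2}\IM\log\zeta(\sigma+i\gamma).
\]
At a simple zero $Z$ is a logarithm of $\zeta'(\rho)/\log T$, and at a multiple zero $\RE Z=-\infty$. In terms of tails, the prediction is
\begin{equation}\label{conj}
\frac{\PP_T(\RE Z\ge V)}{\Psi(V)}\longrightarrow
\begin{cases}1,&0\le V=o(L),\\ a_kf_k,&V\sim kL,\ k>0,\end{cases}
\end{equation}
where $a_k$ is the arithmetic factor in the moment conjecture.

For $\zeta(\frac12+it)$ with $t$ uniform, much is now known. Hagen and Heap~\cite{HH} proved Radziwi\l\l's conjecture~\cite{Rad} that the right tail in Selberg's theorem is asymptotically Gaussian for $V=o(L)$. For $V\asymp L$ its order was determined in~\cite{AB,ABRo,AC}. S.~D.~Hughes~\cite{Hug} obtained the order of the tails, and of fixed windows, for the argument.

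Less is known at the zeros, because $\zeta'(\rho)$ is small whenever another zero is close to $\rho$. Hejhal's central limit theorem for $\RE Z$~\cite{Hej}, and its refinement by \c{C}i\c{c}ek~\cite{Cic}, assume a spacing hypothesis as well as RH. Information on large deviations has come from the moments, for which Gonek~\cite{Gon89} and Hejhal conjectured
\begin{equation}\label{GH}
\sum_{\gamma\in\mathcal Z}|\zeta'(\rho)|^{2k}\asymp T(\log T)^{(k+1)^2}.
\end{equation}
This is expected for $k>-3/2$~\cite{HKO}. Gonek~\cite{Gon84} proved an asymptotic formula at $k=1$. For positive $k$, sharp upper bounds are due to Kirila~\cite{Kir}, and sharp lower bounds to Milinovich and Ng~\cite{MN14a} and Gao~\cite{Gao}. Such bounds determine the right tail up to a factor $(\log T)^{o(1)}$. For negative $k$ there are sharp lower bounds~\cite{HLZ,GZ}, but any upper bound in \eqref{GH} would imply that all the zeros in the sum are simple. Bui, Florea and Milinovich~\cite{BFM} therefore restricted the sum to zeros at distance $\gg1/\log T$ from all others. They obtained $O(T^{1+\varepsilon})$ for $-1/2<k<0$, and $O(T^{|k|+1/2+\varepsilon})$ for $k\le-1/2$. The related problem of small values of $\zeta$ just off the critical line is studied in~\cite{BFH}.

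\subsection{Results}

Call $\gamma$ \emph{$\delta$-isolated} if every other ordinate $\gamma'$ satisfies $|\gamma'-\gamma|\ge\delta/\ell$. Call it \emph{$\delta$-regular} if, for each $0<h\le\ell$, at most $h/\delta$ other ordinates satisfy $|\gamma'-\gamma|\le h/\ell$. Ordinates are counted with multiplicity, so regular zeros are isolated and isolated zeros are simple. The isolated zeros form the family of~\cite{BFM}, and $\delta=\pi$ corresponds to half the mean spacing.

Our first result gives the joint distribution of the modulus and argument, up to constants, on sets of bounded size.

\begin{theorem}\label{thm1}
Assume RH. Fix $A\ge2$, $\varepsilon>0$ and $0<\delta\le\pi$. For each sufficiently large fixed $B$, and all large $T$,
\begin{equation}\label{local}
\PP_T\big(\gamma\text{ is $\delta$-isolated},\ |Z-z|\le B\big)\asymp\frac{e^{-|z|^2/L}}{L}
\end{equation}
uniformly for $z\in\mathbb C$ with $|z|\le AL$ and $\RE z\ge-(\frac12-\varepsilon)L$. The lower bound needs no restriction on $\RE z$. If $\delta$ is small enough in terms of $A$, then \eqref{local} holds for $\delta$-regular zeros in the whole disc $|z|\le AL$.
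\end{theorem}

For example, summing the lower bound along $\RE z=-L$ shows that a fixed annulus $e^{-B}\le|w|\le e^B$ contains $\gg T/\sqrt{\log\log T}$ of the values $\zeta'(\rho)$. The same method gives the conjectured order for negative moments over these families.

\begin{theorem}\label{thm2}
Assume RH. For fixed $0<\delta\le\pi$ and $k>-1/2$,
\[
\sum_{\substack{\gamma\in\mathcal Z\\ \gamma\ \delta\text{-isolated}}}|\zeta'(\rho)|^{2k}\asymp T(\log T)^{(k+1)^2}.
\]
The same estimate holds over the $\delta$-regular zeros for every real $k$, provided $\delta>0$ is small enough in terms of $k$.
\end{theorem}

This replaces the bound $T^{1+\varepsilon}$ of~\cite{BFM} by the exact order, over the same family. The second family is nearly as large as the first: for small $\delta'$, the zeros which are $\delta$-isolated but not $\delta'$-regular form an arbitrarily small proportion of $\mathcal Z$ (Section~\ref{sec2}).

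The remaining results concern all the zeros.

\begin{theorem}\label{thm3}
Assume RH and fix $A\ge2$. Uniformly for $0\le V\le AL$,
\[
\PP_T(\RE Z\ge V)\asymp\Psi(V),\qquad \PP_T(\pm\IM Z\ge V)\asymp\Psi(V).
\]
If $0\le V=o(L)$, then
\[
\frac23-o(1)\le\frac{\PP_T(\RE Z\ge V)}{\Psi(V)}\le1+o(1),\qquad \PP_T(\pm\IM Z\ge V)\sim\Psi(V).
\]
\end{theorem}

At $k=1$ we can also detect the coefficient in \eqref{conj}, which is $a_1f_1=1/12$.

\begin{theorem}\label{thm4}
Assume RH. Let $V_0\sim L$, and let $B\to\infty$, however slowly, with $B=o(L)$. Then as $T\to\infty$,
\[
\frac1B\int_{V_0}^{V_0+B}\frac{\PP_T(\RE Z\ge V)}{\Psi(V)}\der V\longrightarrow\frac1{12}.
\]
\end{theorem}

\begin{rem}
We do not prove \eqref{conj} itself. The constant $2/3$ is Montgomery's proportion of simple zeros~\cite{Mon}, which we recover on the thin sets responsible for the tail. Theorem~\ref{thm4} needs the average over $V$. It can be viewed as a discrete and local counterpart of Fazzari's weighted central limit theorem~\cite{Faz}.
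\end{rem}

\begin{rem}
The threshold $-1/2$ for isolated zeros comes from clusters. A cluster of $m$ zeros near an isolated zero can reduce $|\zeta'(\rho)|$ by a factor of about $m^{m}$, and our bound for its frequency is $m^{-(1-o(1))m}$.
\end{rem}

\section{Proofs}

We compare $Z$ with a prime sum whose length is chosen separately for each zero, following Soundararajan~\cite{Sou} and Harper~\cite{Har}. The prime sum is localised by a band-limited function, as in~\cite{ABRa,HH}. Those papers turn that function into a Dirichlet polynomial by Taylor expansion over blocks of primes. We instead average it over small shifts in height, which leaves one exceptional event at each scale and almost the whole length $T$ with which to estimate it. Isolated zeros are found by running Montgomery's argument under the resulting weight.

Fix $A\ge2$ and $0<\eta\le1/100$. Constants $C,c$ and implied constants may depend on $A,\eta,\delta$, and on the fixed parameters in Theorems~\ref{thm1} and~\ref{thm2}. They do not depend on the parameters $m,r,\kappa,y$ below unless indicated.

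\subsection{Proof of Theorem~\ref{thm1}}

Let $f$ be completely multiplicative with $|f|=1$. Under $\EE_T$ we take $f(n)=n^{-i\gamma}$. Under $\EE$ the $f(p)$ are independent and uniform on the unit circle. Let $m_*=m_*(A,\eta)$ be large. For $m_*\le m\le\ell/\log16$ put $x=T^{1/m}$, $L_m=\log\log x\ge1$, and
\[
S_m(u)=\sum_{2\le n\le x}\frac{\Lambda(n)f(n)}{n^{1/2+iu/\ell}\log n},\qquad S_m=S_m(0),\qquad \Delta_m(u)=S_m(u)-S_m.
\]
The good event at scale $m$ is
\[
G_m=\big\{|\Delta_m(u)|\le m^{-\eta}(1+|u|)^{1-\eta}\text{ for all }u\in\mathbb R\big\}.
\]
We use the explicit formula: if $\phi$ is analytic and $O((1+|t|)^{-2})$ in $|\IM t|\le1$, then
\begin{equation}\label{explicit}
\sum_{\gamma'}\phi(\gamma')=\phi(\tfrac i2)+\phi(-\tfrac i2)+\frac1{2\pi}\int\phi(t)\Omega(t)\der t-\frac1\pi\sum_n\frac{\Lambda(n)}{\sqrt n}\int\phi(t)\cos(t\log n)\der t,
\end{equation}
where $\Omega(t)=\log(2+|t|)+O(1)$ and $\gamma'$ runs over all ordinates. In sums over $\gamma'$ we write $u=(\gamma'-\gamma)\ell$. For $\gamma\in\mathcal Z$ and $1\le\lambda\le\ell$, formula \eqref{explicit} gives
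\begin{equation}\label{fejer}
F_\lambda:=\sum_{\gamma'}\Big(\frac{\sin(u/2\lambda)}{u/2\lambda}\Big)^2=\lambda-2\RE Y_\lambda+O\Big(\frac\lambda\ell\Big),\qquad
Y_\lambda=\frac\lambda\ell\sum_n\frac{\Lambda(n)f(n)}{\sqrt n}\Big(1-\frac{\lambda\log n}{\ell}\Big)_+.
\end{equation}

\begin{lem}\label{lem1}
Suppose that $G_m$ holds at $\gamma\in\mathcal Z$. Then
\[
Z=S_m-R+O(m),\qquad R=\sum_{|u|\le m}\log\frac m{|u|}\in[0,\infty],
\]
where the sum is over the other zeros. If $\gamma$ is $\delta$-regular then $R\le m/\delta$. If $\gamma$ is $\delta$-isolated then $R\le(1+\eta)m\log m+O(m)$, and $\gamma$ is $(c/m)$-regular.
\end{lem}

\begin{proof}
Let $g$ be continuous, piecewise smooth and compactly supported. Then $g(v)=\int\check g(s)e^{-isv}\der s$ with $\check g(s)\ll(1+s^2)^{-1}$. Hence on $G_m$, for $\lambda\ge1$,
\begin{equation}\label{smooth}
\sum_{2\le n\le x}\frac{\Lambda(n)f(n)}{\sqrt n\log n}\,g\Big(\frac{\lambda\log n}\ell\Big)-g(0)S_m=\int\check g(s)\Delta_m(\lambda s)\der s\ll\lambda^{1-\eta}.
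\end{equation}
Taking $g(v)=|v|(1-|v|)_+$ gives $F_\lambda=\lambda+O(\lambda^{1-\eta})$ for $m\le\lambda\le\ell$. Since $m\ge m_*$, it follows that
\begin{equation}\label{counts}
\#\{|u|\le\eta m\}\le(1+\eta)m,\qquad\#\{|u|\le\lambda\}\ll\lambda,\qquad\sum_{\gamma'}\frac{m^2}{m^2+u^2}\ll m.
\end{equation}
In the last sum, the terms with $|u|>\ell$ are handled by the usual bound for zeros in unit intervals. The first two estimates give the assertions about isolated zeros. At a regular zero, the $j$th nearest neighbour in the sum has $|u|\ge\delta j$, so $R\le m/\delta$.

Let $s_1=\rho+m/\ell$ and $g_0(v)=\min(1,2-2|v|)_+$. For $s=\sigma+i\gamma$ with $\sigma\ge\RE s_1$, Selberg's formula~\cite[Theorem 14.20]{Tit} and \eqref{counts} give
\[
-\frac{\zeta'}\zeta(s)=\sum_{n\le x}\frac{\Lambda(n)}{n^s}g_0\Big(\frac{\log n}{\log x}\Big)+O\big(x^{(1/2-\sigma)/2}\ell\big).
\]
Use this at $s_1$, and also integrate it in $\sigma$. By \eqref{smooth} with $\lambda=m$, we find $\zeta'/\zeta(s_1)\ll\ell$ and $\log\zeta(s_1)=S_m+O(m)$. Next integrate
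\begin{equation}\label{hadamard}
\frac{\zeta'}\zeta(s)=\sum_{|u|\le\ell}\frac1{s-\frac12-i\gamma'}+O(\ell)
\end{equation}
(see~\cite[Theorem 9.6(A)]{Tit}) between $\rho$ and $s_1$. At a simple zero this gives
\[
Z=S_m-\sum_{0<|u|\le\ell}\log(1+im/u)+O(m),
\]
and the imaginary part of this formula holds at multiple zeros too. By \eqref{counts}, the real part of the sum is $R+O(m)$, and its imaginary part is $\sum mu/(m^2+u^2)+O(m)$. By \eqref{hadamard}, the latter equals $(m/\ell)\IM\zeta'/\zeta(s_1)+O(m)=O(m)$.
\end{proof}

The next lemma is a mean-square form of the Landau--Gonek formula. Put
\[
Y=\frac1\ell\sum_{n\le T}\frac{\Lambda(n)f(n)}{\sqrt n}.
\]

\begin{lem}\label{lem2}
Let $D=\sum_{a\le N_1,\,b\le N_2}c(a,b)f(a)\overline{f(b)}$ with $N_1N_2\le T^{1-\eta/4}$. Then
\[
\EE_T|D|^2=(1+O(\ell^{-1}))\,\EE\big[|D|^2(1-2\RE Y)\big]+O(\ell^{-1}\EE|D|^2).
\]
\end{lem}

\begin{proof}
Take a non-negative Schwartz function of mass one whose Fourier transform is supported in $[-1,1]$. Dilate it to width $T_1=T^{1-\eta/8}$, keeping its mass, and convolve it with the indicator of $[T\mp T/\ell,\,2T\pm T/\ell]$. Call the result $\Phi_\pm$. Write $D(t)$ for the value of $D$ at $f(n)=n^{-it}$, and apply \eqref{explicit} to $\phi(t)=\Phi_\pm(t)D(t)\overline{D(\bar t)}$.

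A non-zero frequency $\log(ab'n/a'b)$ has size at least $1/(2N_1N_2)>1/T_1$. Therefore
\[
\int\Phi_\pm(t)|D(t)|^2n^{-it}\der t=(T\pm2T/\ell)\,\EE\big[|D|^2f(n)\big]
\]
for every $n\ge1$, and this vanishes for $n>T$. On $[T/2,3T]$ we have $\Omega=\ell+O(1)$. Also $|D(t)|^2\le T^2\EE|D|^2$ for $|\IM t|\le\frac12$, by the Cauchy--Schwarz inequality. The decay of $\Phi_\pm$ now makes the polar terms and the rest of the $\Omega$-integral negligible. For $\Phi_-$, the ordinates outside $(T,2T]$ are negligible for the same reason. Since $\Phi_-\le1\le(1+T^{-1})\Phi_+$ on $(T,2T]$ and $\#\mathcal Z=(T/2\pi)(\ell+O(1))$, the lemma follows.
\end{proof}

We now set up the localisation. Let $\mathbb K$ be one of $\mathbb C,\mathbb R,i\mathbb R$, of real dimension $d$. Let $\widetilde S_m$ be the orthogonal projection of $S_m$ on $\mathbb K$, and write $a\cdot b=\RE(a\bar b)$. For $\kappa,y\in\mathbb K$ with $|\kappa|\le A$, put
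\[
\omega=\frac{e^{2\kappa\cdot(S_m-y)}}{(1+|\widetilde S_m-y|)^4},\qquad W=L_m^{-d/2}\exp\big(|\kappa|^2L_m-2\kappa\cdot y\big).
\]
Fix an even real Schwartz function $w$ with $\int w^2=1$, whose Fourier transform is non-negative and supported in $[-1,1]$. Then $w>0$ on $[-1,1]$. With the product taken over the real coordinates of $\mathbb K$, set
\[
H=e^{\kappa\cdot(S_m-y)}\prod_jw\big((S_m-y)_j\big).
\]
For an absolutely convergent sum $U=\sum_{p,\,j\ge1}c(p^j)f(p)^j$, define
\[
|U|_p=\sum_j|c(p^j)|,\qquad\|U\|=\sum_p\frac{|U|_p}{\sqrt p}+\Big(\sum_p|U|_p^2\Big)^{1/2}.
\]
Since $|\Delta_m(u)|_p\ll p^{-1/2}\min(1,|u|\log p/\ell)$ for $p\le x$, Mertens' estimates give
\begin{equation}\label{norms}
\|\Delta_m(u)\|\ll\log(1+|u|/m),\qquad\|\Delta_m'(u)\|\ll1/m,\qquad\|Y\|+\|Y_\lambda\|\ll1.
\end{equation}
Estimates similar to the first part of the next lemma appear in~\cite[Section 4]{Hug}.

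\begin{lem}\label{lem3}
For all such $U$ and all integers $r\ge1$,
\begin{equation}\label{model}
\EE[\omega e^{|U|}]\ll We^{C\|U\|^2},\qquad\EE[\omega|U|^{2r}]\ll W(Cr\|U\|^2)^r.
\end{equation}
Moreover $\EE e^{2\kappa\cdot S_m}=\exp(|\kappa|^2L_m+O(|\kappa|^2))$. For fixed $m$, uniformly in $\kappa$ and $y$ as $T\to\infty$,
\begin{equation}\label{llt}
\EE H^2=\EE\big[e^{2\kappa\cdot(S_m-y)}\big]\,(\pi L)^{-d/2}\big(e^{-|y-\kappa L|^2/L}+o(1)\big).
\end{equation}
\end{lem}

\begin{proof}
Split $S_m=\sum X_p$ and $U=\sum U_p$ according to the prime. For $p\le x$ the variable $X_p=f(p)/\sqrt p+O(1/p)$ has mean zero, and
\[
\log\EE e^{2\kappa\cdot X_p}=|\kappa|^2/p+O(|\kappa|^2p^{-3/2}).
\]
This gives the formula for $\EE e^{2\kappa\cdot S_m}$. After tilting by $e^{2\kappa\cdot X_p}$, the density of $f(p)$ is $1+O(p^{-1/2})$, so $U_p$ has mean $O(|U|_p/\sqrt p)$. Hoeffding's lemma and Jensen's inequality then give
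\begin{equation}\label{hoeff}
\EE e^{2\kappa\cdot S_m+\RE U}=\EE\big[e^{2\kappa\cdot S_m}\big]\exp\big(O(\|U\|+\|U\|^2)\big).
\end{equation}
Let $\EE'$ denote the law tilted by $e^{2\kappa\cdot S_m+\RE U}$, under which the $f(p)$ remain independent. If $|U|_p\le1$, the density of $f(p)$ is bounded below. If also $C\le p\le x$, it follows that $|\EE'e^{i\xi\cdot X_p}|\le1-c|\xi|^2/p$ for $|\xi|\le3$. At most $\|U\|^2$ primes have $|U|_p>1$, so
\begin{equation}\label{charf}
|\EE'e^{i\xi\cdot S_m}|\ll\exp(-c|\xi|^2L_m+C\|U\|^2)\qquad(|\xi|\le3).
\end{equation}
By Esseen's concentration inequality, the probability of any unit ball in $\mathbb K$ is bounded by a constant times the integral of \eqref{charf} over $\xi\in\mathbb K$, $|\xi|\le1$. This is $\ll L_m^{-d/2}e^{C\|U\|^2}$. Hence $\EE[\omega e^{\RE U}]\ll We^{C\|U\|^2}$. The first bound in \eqref{model} follows from $e^{|U|}\le\sum_{j=0}^3e^{2\RE(i^jU)}$. The second follows by applying the first to $\sqrt r\,U/\|U\|$.

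Finally take $U=0$. Under $\EE'$, the sum $S_m$ has mean $\kappa L_m+O(1)$ and covariance $\frac12L_mI+O(1)$, and it satisfies the central limit theorem. The Fourier transform of $w^2$ is supported in $[-2,2]$. Fourier inversion and dominated convergence, using \eqref{charf}, give \eqref{llt}.
\end{proof}

\begin{lem}\label{lem4}
There is a polynomial $M=M_y=\sum_{a,b\le T^{\eta/4}}c(a,b)f(a)\overline{f(b)}$, involving only primes $p\le x$, such that
\[
|M-H|\ll\omega^{1/2}\mathcal R.
\]
Here $\mathcal R\ge0$ does not depend on $y$ or $\kappa$. It satisfies $\mathcal R\ll m^{-\eta}$ on $G_m$, and $\EE[\omega\mathcal R^q]\ll_qWm^{-q}$ for $q\ge1$.
\end{lem}

\begin{proof}
By Ingham's theorem~\cite{Ing} there is a function $K$ with $\int K=1$ and $K(u)\ll\exp(-|u|^{1-\eta/2})$, whose Fourier transform is supported in $[-\eta/4,\eta/4]$. Write $H=\mathbf H(\RE S_m,\IM S_m)$, where $\mathbf H$ is entire on $\mathbb C^2$, and define
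\[
M=\iint K(u)K(v)\,\mathbf H\Big(\frac{S_m(u)+\overline{S_m(v)}}2,\frac{S_m(u)-\overline{S_m(v)}}{2i}\Big)\der u\der v.
\]
By Fourier inversion for $w$, the factor $\mathbf H$ is an integral of $\exp(\alpha S_m(u)+\beta\overline{S_m(v)})$ over a compact set of pairs $(\alpha,\beta)$. Expand this exponential as an absolutely convergent series in $f(a)a^{-iu/\ell}\,\overline{f(b)}b^{iv/\ell}$. Integration against $K(u)K(v)$ removes every term with $a$ or $b$ above $T^{\eta/4}$, so $M$ has the stated form.

At a complex displacement $\xi$ from $(\RE S_m,\IM S_m)$, the gradient of $\mathbf H$ is $\ll\omega^{1/2}e^{C|\xi|}$. In the integral, $|\xi|\le|\Delta_m(u)|+|\Delta_m(v)|$. The approximation therefore holds with
\[
\mathcal R=\int|K(u)|\big(e^{C|\Delta_m(u)|}-1\big)\der u.
\]
The bound on $G_m$ follows from the decay of $K$. By Minkowski's and H\"older's inequalities, \eqref{norms} and \eqref{model},
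\[
\big(W^{-1}\EE[\omega\mathcal R^q]\big)^{1/q}\ll_q\int|K(u)|\frac{|u|}m\,e^{C_q\log^2(1+|u|)}\der u\ll_q\frac1m.\qedhere
\]
\end{proof}

Two consequences will be used repeatedly. First, $|M|^2\ll\omega(1+\mathcal R)^2$, so H\"older's inequality gives
\begin{equation}\label{Mmom}
\EE[|M|^2(1+|Y|)]\ll W,\qquad\EE[|M|^2(1+|Y|)|U|^{2r}]\ll W(Cr\|U\|^2)^r.
\end{equation}
Second, $|M_y|\gg1$ when $G_m$ holds and $|\widetilde S_m-y|\le1$. Summing over the integer points $v$ of $\mathbb K$, we obtain
\begin{equation}\label{cover}
\one_{G_m}\omega\ll\sum_v(1+|v|)^{-4}e^{2\kappa\cdot v}|M_{y+v}|^2.
\end{equation}

To detect the failure of $G_m$, use $|\Delta_m(u_0)|\le\int_{u_0}^{u_0+1}(|\Delta_m|+|\Delta_m'|)$. For every $r\ge1$ this gives
\[
\one_{G_m^c}\le Q_{m,r}:=(Cm^{2\eta})^r\int\frac{|\Delta_m(u)|^{2r}+|\Delta_m'(u)|^{2r}}{(1+|u|)^{2r(1-\eta)}}\der u.
\]
Splitting at $|u|=m$ and using \eqref{norms}, we have
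\begin{equation}\label{Qnorm}
m^{2\eta r}\int\frac{\|\Delta_m(u)\|^{2r}+\|\Delta_m'(u)\|^{2r}}{(1+|u|)^{2r(1-\eta)}}\der u\le m\,(Cm^{-2+4\eta})^r.
\end{equation}

Fix $m_0\ge m_*$ and let $m_j=m_0(1+\eta)^j$. Let $m(\gamma)$ be the first $m_j$ for which $G_{m_j}$ holds. It exists: at the last admissible scale $x<17$, so $\Delta_m(u)\ll(|u|/\ell)^{1-\eta}$ and $G_m$ holds for every $f$.

\begin{lem}\label{lem5}
We have $\EE_T[\one_{G_m}\omega]\ll W$. For $m=m_j$,
\begin{equation}\label{upper}
\PP_T\big(m(\gamma)=m,\ |\widetilde S_m-y|\le1\big)\ll b_m\,L^{-d/2}\exp\big(|\kappa|^2L-2\kappa\cdot y\big),
\end{equation}
where $b_{m_0}=\log m_0$ and $b_m=m^{-(1-7\eta)m}$ for $m>m_0$. The implied constant does not depend on $m_0$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{cover}, Lemma~\ref{lem2} and \eqref{Mmom}. Since $L/L_m\le1+\log m$, it gives \eqref{upper} for $j=0$. For $j\ge1$ put $m'=m_{j-1}$ and $r=\lfloor(1-\eta)m'\rfloor$. The probability in \eqref{upper} is $\ll\EE_T[|M|^2Q_{m',r}]$. Lemma~\ref{lem2} applies to $M\Delta_{m'}(u)^r$ and to $M\Delta_{m'}'(u)^r$, since these have $N_1N_2\le T^{1-\eta/2}$. By \eqref{Mmom} and \eqref{Qnorm}, the mean is
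\[
\ll Wm\,(Crm^{-2+4\eta})^r\ll WC^mm^{-(1-6\eta)m},
\]
which proves \eqref{upper}.
\end{proof}

For the lower bounds we keep $m$ fixed as $T\to\infty$. Write $o_*(1)$ for a quantity that tends to zero, uniformly in $\kappa$ and $y$, when first $T\to\infty$ and then $m\to\infty$. Let $I_\delta$ be the event that $\gamma$ is $\delta$-isolated, and put
\[
p_\delta=1-\frac{\delta^2}{12\sin^2(\delta/2)}.
\]
Then $p_\delta\ge1-\pi^2/12>0.17$ for $0<\delta\le\pi$, and $p_\delta\to2/3$ as $\delta\to0$.

\begin{lem}\label{lem6}
For $0<\delta\le\pi$,
\[
\EE_T[\one_{G_m}H^2]=\EE H^2+o_*(W),\qquad\EE_T[\one_{G_m\cap I_\delta}H^2]\ge(p_\delta-5\eta)\,\EE H^2-o_*(W).
\]
\end{lem}

\begin{proof}
Using $Q_{m,1}$ as in the last proof gives $\EE_T[|M|^2\one_{G_m^c}]\ll Wm^{-1+4\eta}$. On $G_m$ we have $|M|^2-H^2\ll m^{-\eta}\omega$. By Lemma~\ref{lem5} we may therefore replace $\one_{G_m}H^2$ by $|M|^2$. Also $\EE|M|^2=\EE H^2+O(W/m)$.

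Take $\lambda=1/(1-\eta)$. The parts of $Y$ and $Y_\lambda$ supported on powers of primes $p\le x$ have norm $O(1/m)$. The remaining parts have mean zero and are independent of $M$. Lemma~\ref{lem2} thus gives $\EE_T|M|^2=\EE|M|^2+O(W/m)$, which is the first claim. Now polarise Lemma~\ref{lem2} and apply it to $M$ and $MY_\lambda$. By \eqref{fejer},
\begin{align*}
\EE_T[|M|^2F_\lambda]&=\EE\big[|M|^2(\lambda-2\RE Y_\lambda)(1-2\RE Y)\big]+O(W/\ell)\\
&=\EE|M|^2\Big(\lambda+\frac{2\lambda}{\ell^2}\sum_n\frac{\Lambda(n)^2}n\Big(1-\frac{\lambda\log n}\ell\Big)_+\Big)+O(W/m)\\
&=\EE|M|^2\Big(\lambda+\frac1{3\lambda}\Big)+O(W/m).
\end{align*}
Always $F_\lambda\ge1$, and $F_\lambda-1\ge4\delta^{-2}\sin^2(\delta/2)\ge0.4$ outside $I_\delta$. Since $\lambda+1/(3\lambda)-1\le\frac13+2\eta$, the second claim follows.
\end{proof}

We can now prove the theorem. Take $\mathbb K=\mathbb C$ and $\kappa=z/L$.

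For the lower bound take $y=z$. By Lemma~\ref{lem3}, $\EE H^2\ge cW$ for large $T$, with $c$ independent of $m$. Lemma~\ref{lem6} lets us fix $m$ so that $\EE_T[\one_{G_m\cap I_\delta}H^2]\gg W$. Where $|S_m-z|>B_1$ we have $H^2\ll\omega/B_1$. By Lemma~\ref{lem5}, this region contributes at most half of the mean once $B_1$ is a large constant. Elsewhere $H$ is bounded, so
\[
\PP_T\big(G_m\cap I_\delta\cap\{|S_m-z|\le B_1\}\big)\gg W\gg_m e^{-|z|^2/L}/L.
\]
By Lemma~\ref{lem1} these zeros have $|Z-z|\ll_m1$, which is the lower bound in \eqref{local}. They are also $(c/m)$-regular. Taking $\delta=1$ gives the lower bound for regular zeros.

For the upper bounds take $m_0=m_*$, and suppose that $m(\gamma)=m$ and $|Z-z|\le B$. For isolated $\gamma$, Lemma~\ref{lem1} places $S_m$ in one of $O(m^3)$ unit discs, whose centres have the form $y=z+R'+O(m)$ with $0\le R'\le(1+\eta)m\log m$. We may assume $\varepsilon<1/2$. If $\RE\kappa\ge-\frac12+\varepsilon$, then \eqref{upper} bounds the total probability by a constant times
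\[
\frac{e^{-|z|^2/L}}L\sum_{m=m_j}b_m\,C^m\,m^{(1-2\varepsilon)(1+\eta)m}.
\]
The sum is $O(1)$ when $\eta$ is small in terms of $\varepsilon$. For regular $\gamma$ we may take $R'=0$. The last factor is then absent, and no condition on $\RE\kappa$ is needed. This proves Theorem~\ref{thm1}.

\subsection{Proof of Theorem~\ref{thm2}}\label{sec2}

We must show that $e^{2k\RE Z}$, restricted to the family in question, has mean $\asymp e^{k^2L}$. Take $A=2|k|+2$. For the lower bound, sum Theorem~\ref{thm1} over $\gg L$ disjoint discs with centres in $|z-kL|\le\sqrt L$.

For the upper bound use \eqref{upper} with $\mathbb K=\mathbb R$. Take $\kappa=y/L$ when $|y|\le AL$, and $\kappa=A\operatorname{sgn}y$ otherwise. Summing over integers $y$ gives
\begin{equation}\label{expmom}
\EE_T\big[\one_{m(\gamma)=m}\,e^{2k\RE S_m}\big]\ll b_me^{k^2L}.
\end{equation}
By Lemma~\ref{lem1}, $e^{2k\RE(Z-S_m)}\le C^m$ if $k\ge0$ or $\gamma$ is regular. If $k<0$ and $\gamma$ is isolated, it is at most $C^mm^{2|k|(1+\eta)m}$. In the latter case $2|k|<1$, so we can choose $\eta$ with $2|k|(1+\eta)<1-8\eta$. In each case the sum over $m=m_j$ converges, which proves the theorem.

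With $k=0$, \eqref{expmom} gives $\PP_T(G_{m_0}^c)\ll\sum_{j\ge1}b_{m_j}$, which is small for large $m_0$. By Lemma~\ref{lem1}, this justifies the comparison of the two families made after the statement of the theorem.

\subsection{Proof of Theorem~\ref{thm3}}

Put $k=\max(V,\sqrt L)/L$, so that
\[
\Psi(V)\asymp\frac{e^{-V^2/L}}{k\sqrt L}\asymp\frac{e^{k^2L-2kV}}{k\sqrt L}.
\]
We treat $\RE Z$ first, with $\mathbb K=\mathbb R$ and $\kappa=k$. If $\RE Z\ge V$ and $m(\gamma)=m$, then $\RE S_m\ge V-Cm$, because $R\ge0$. Summing \eqref{upper} over $y$ gives
\[
\PP_T(m(\gamma)=m,\ \RE Z\ge V)\ll b_mC^m\Psi(V).
\]
Summing over all scales proves $\PP_T(\RE Z\ge V)\ll\Psi(V)$. Starting the scales at $m_0=m$ and summing over $j\ge1$ proves
\begin{equation}\label{bad}
\PP_T(G_m^c,\ \RE Z\ge V)=o_*(\Psi(V))
\end{equation}
uniformly for $0\le V\le AL$. For the matching lower bound, apply Theorem~\ref{thm1}, with $A+1$ in place of $A$, to $\gg\sqrt L/k$ disjoint discs. Their centres are taken in $V+B\le\RE z\le V+B+1/k$, $|\IM z|\le\sqrt L$, and each disc has probability $\gg e^{-V^2/L}/L$.

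The interim estimates use a smoothing inequality. Let $\mu$ be a positive measure on $\mathbb R$ with $\mu*w^2\ll L^{-1/2}$. Then every unit interval has measure $O(L^{-1/2})$. If $F$ is integrable with total variation $\operatorname{TV}(F)$, then
\[
\sum_{n\in\mathbb Z}\sup_{[n,n+1]}|F-F*w^2|\ll\operatorname{TV}(F).
\]
Consequently
\begin{equation}\label{unsmooth}
\int F\der\mu=\int F(y)\,(\mu*w^2)(y)\der y+O\big(L^{-1/2}\operatorname{TV}(F)\big).
\end{equation}

Suppose now that $V=o(L)$, so that $k\to0$. Define
\[
\mu(J)=e^{-k^2L}\,\EE_T\big[\one_{G_m}e^{2k\RE S_m}\one_{\RE S_m\in J}\big],\qquad\varphi(y)=\frac{e^{-(y-kL)^2/L}}{\sqrt{\pi L}}.
\]
Lemmas~\ref{lem3} and~\ref{lem6} give $\mu*w^2=\varphi+o_*(L^{-1/2})$. Apply \eqref{unsmooth} to $F(y)=e^{-2ky}\one_{y\ge V'}$, where $V'=V+O_m(1)$. We have $\int F\varphi=e^{-k^2L}\Psi(V')$, and $\Psi(V')\sim\Psi(V)$. The smoothing error has relative size $O(k)$. Hence
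\begin{equation}\label{interim}
\PP_T(G_m,\ \RE S_m\ge V')=(1+o_*(1))\Psi(V).
\end{equation}
Taking $V'=V-Cm$ and adding \eqref{bad} gives the upper bound $1+o(1)$.

For the lower bound, insert the indicator of $I_\delta$ in the definition of $\mu$. The second part of Lemma~\ref{lem6} gives, in the same way,
\[
\PP_T(G_m\cap I_\delta,\ \RE S_m\ge V')\ge(p_\delta-5\eta-o_*(1))\Psi(V).
\]
By Lemma~\ref{lem1}, this event implies $\RE Z\ge V$ when $V'=V+Cm\log m$. Let $T\to\infty$, then $m\to\infty$, and then $\eta,\delta\to0$. This gives the constant $2/3$.

For $\pm\IM Z$ take $\mathbb K=i\mathbb R$ and $\kappa=\pm ik$. The estimates of order, \eqref{bad} and \eqref{interim} are proved as above. Now $\IM Z=\IM S_m+O(m)$ at every zero in $G_m$, so \eqref{interim} also supplies the lower bound $1-o(1)$. This proves Theorem~\ref{thm3}.

\subsection{Proof of Theorem~\ref{thm4}}

Put $k=V_0/L\to1$. Take $\mathbb K=\mathbb R$, and form $\omega,H,M$ with $\kappa=k-1$. We first evaluate Gonek's second moment under the weight $|M|^2$. As in~\cite{MN14b}, we take mean squares of the two parts of an approximate functional equation separately. For a real function $g$ write
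\[
D_g=\sum_n\frac{f(n)}{\sqrt n}\,g\Big(\frac{\log n}\ell\Big),\qquad\mathcal Q(g)=\int_0^\infty g^2-\Big(\int_0^\infty g\Big)^2.
\]
Let $\varphi$ be as in the previous section, with the present $k$, and put $E=e^{k^2L-2\kappa y}$.

\begin{lem}\label{lem7}
Let $g(v)=\int\check g(u)e^{-iuv}\der u$ be real and supported in $[-1,1-\eta]$, with $\check g(u)\ll e^{-c\sqrt{|u|}}$. Then
\[
\EE_T|MD_g|^2=E\big(\mathcal Q(g)\varphi(y)+o_*(L^{-1/2})\big),\qquad\EE_T\big[|MD_g|^2\one_{G_m^c}\big]=o_*(EL^{-1/2}).
\]
\end{lem}

\begin{proof}
Write
\[
\prod_{p\le x}\big(1-f(p)p^{-1/2-iu/\ell}\big)^{-1}=e^{S_m+U(u)},
\]
where $U(u)$ is the difference of the two logarithmic series. Then $\|U(u)\|\ll\log(1+|u|/m)+x^{-1/4}$. Let $q$ run over the integers with no prime factor up to $x$, and put $v_q=\log q/\ell$. Then
\[
D_g=\sum_q\frac{f(q)}{\sqrt q}\,c_q,\qquad c_q=\int\check g(u)q^{-iu/\ell}e^{S_m+U(u)}\der u,
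\]
and $c_q=0$ for $q>T$. Let $Y^\flat$ be the part of $Y$ supported on powers of primes $p\le x$. Averaging over the larger primes gives
\begin{equation}\label{expand}
\EE\big[|MD_g|^2(1-2\RE Y)\big]=\sum_{q\le T}\frac1q\,\EE\Big[|M|^2\Big(|c_q|^2(1-2\RE Y^\flat)-2\RE\sum_n\frac{\Lambda(n)}{n\ell}c_q\overline{c_{qn}}\Big)\Big],
\end{equation}
where $n\le T$ runs over powers of primes exceeding $x$.

Multiplying $\omega$ or $H^2$ by $e^{2\RE S_m-2y}$ changes the parameter $\kappa$ to $k$. Put $W'=L_m^{-1/2}e^{k^2L_m-2\kappa y}$, so that $mW'\sim EL^{-1/2}$. Lemmas~\ref{lem3} and~\ref{lem4}, with parameter $k$, give
\[
\EE\big|M(c_q-g(v_q)e^{S_m})\big|^2+\EE|Mc_qY^\flat|^2\ll W'/m^2.
\]
Hence the expectation on the right of \eqref{expand} equals
\[
\EE\big[H^2e^{2\RE S_m}\big]\Big(g(v_q)^2-2g(v_q)\int_{v_q}^\infty g\Big)+O(W'/m).
\]
Let $\Pi=\prod_{p\le x}(1-1/p)$, so that $\ell\Pi\asymp m$. The fundamental lemma of the sieve gives $\sum_{q\le T^v}1/q=\ell\Pi(v+o_*(1))$ for $0\le v\le1$. Thus \eqref{expand} equals
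\[
\ell\Pi\,\mathcal Q(g)\,\EE\big[H^2e^{2\RE S_m}\big]+o_*(mW').
\]
The Euler product has mean square $1/\Pi$, so $\EE e^{2\RE S_m}\sim1/\Pi$ by \eqref{hoeff}. The derivative of $\log\EE e^{2k\RE S_m}$ in $k$ is $2kL_m+O(1)$. As $k\to1$, it follows that $\ell\Pi\,\EE e^{2k\RE S_m}\sim e^{k^2L}$. Now \eqref{llt} and Lemma~\ref{lem2} prove the first assertion.

For the second, replace $M$ in \eqref{expand} by $MU$, where $U=\Delta_m(u)$ or $\Delta_m'(u)$. Lemma~\ref{lem2} still applies when $m\ge4/\eta$, and gives $\EE_T|MUD_g|^2\ll mW'\|U\|^2$. It remains to use $Q_{m,1}$ and \eqref{Qnorm}.
\end{proof}

Choose $0\le\psi\le1$ in the Gevrey class of order $2$, with $\psi=1$ on $(-\infty,1-2\eta]$ and $\psi=0$ on $[1-\eta,\infty)$. Write $\zeta(s)=\chi(s)\zeta(1-s)$, and put $\tau=\log(\gamma/2\pi)/\ell=1+O(1/\ell)$. For $|s-\rho|\le1/\ell$,
\[
\zeta(s)=\sum_n\psi\Big(\frac{\log n}\ell\Big)n^{-s}+\chi(s)\sum_n\Big(1-\psi\Big(\tau-\frac{\log n}\ell\Big)\Big)n^{s-1}+O(T^{-1/2}).
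\]
To see this, write the first sum as a Mellin integral of $\zeta(s+\xi)$ and move the contour to $\RE\xi=-3/4$. Then apply the functional equation, using
\[
\chi(s+\xi)=\chi(s)(\gamma/2\pi)^{-\xi}\big(1+O(|\xi|^2/T)\big)\qquad(|\xi|\le T^{1/3}).
\]
Larger $\xi$ and the pole of $\zeta$ are negligible, by the decay of the Mellin transform. Differentiating by Cauchy's formula and adding $\ell\zeta(\rho)=0$, we get
\[
\zeta'(\rho)/\ell=D_g+\chi(\rho)\overline{D_{g_\tau}}+O(T^{-1/3}),
\]
where $g(v)=(1-v)\psi(v)$ and $g_\tau(v)=(v+1-\tau)(1-\psi(\tau-v))$.

After a Gevrey cut-off on $v<0$, these functions and $\partial_\tau g_\tau$ satisfy the hypotheses of Lemma~\ref{lem7}, uniformly in $\tau$. The difference $D_{g_\tau}-D_{g_1}$ is an integral of $D_{\partial_\tau g_\tau}$ over an interval of length $O(1/\ell)$, so it is negligible in mean square. We have $\mathcal Q(g)=\frac13-\frac14+O(\eta^2)$ and $\mathcal Q(g_1)=O(\eta^3)$. The constants here, and in $O(\eta)$ below, are absolute. Since $|\chi(\rho)|=1$, the triangle inequality gives
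\[
\EE_T\big[e^{2\RE Z}|M|^2\big]=E\big((\tfrac1{12}+O(\eta))\varphi(y)+o_*(L^{-1/2})\big).
\]
We may replace $|M|^2$ by $\one_{G_m}H^2$. Off $G_m$ this follows from the second part of Lemma~\ref{lem7}. On $G_m$ it follows from $|M|^2-H^2\ll m^{-\eta}\omega$ and \eqref{cover}.

Now keep $B$ fixed, and let $J=[V_0,V_0+B]$. Apply \eqref{unsmooth} to the indicator of $J$, with $\mu$ the distribution of $\RE S_m$ under the weight $\one_{G_m}e^{2\RE Z+2\kappa\RE S_m-k^2L}$. Writing $\Theta^*=e^{2\RE Z+2\kappa\RE S_m}\one_{\RE S_m\in J}$, we obtain
\begin{equation}\label{star}
\frac{\sqrt{\pi L}}{Be^{k^2L}}\,\EE_T[\one_{G_m}\Theta^*]=\frac1{12}+O(\eta)+o_*(1)+O(1/B).
\end{equation}
On $J$ we have $\Psi(V)\sim e^{k^2L-2kV}/(2k\sqrt{\pi L})$. By \eqref{bad}, the average in the theorem is therefore, up to $o_*(1)$, the left side of \eqref{star} with $\Theta^*$ replaced by
\[
\Theta=\int_J2ke^{2kV}\one_{V\le\RE Z}\der V.
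\]
It remains to compare $\Theta$ and $\Theta^*$. Write $v=\RE S_m$, so that $\RE Z\le v+Cm$ on $G_m$, and suppose $B>Cm$. Since $k\to1$, we have $e^{2k\RE Z}-e^{2\RE Z+2\kappa v}=o(e^{2kv})$ uniformly on $G_m$. Hence, on $G_m$,
\[
|\Theta-\Theta^*|\le
\begin{cases}
0,&v<V_0-Cm,\\
O_m(e^{2kV_0})+o(e^{2kv}),&V_0-Cm\le v\le V_0+B-Cm,\\
O_m(e^{2k(V_0+B)}),&v>V_0+B-Cm.
\end{cases}
\]
By Lemma~\ref{lem5}, $\PP_T(G_m,\,|v-y|\le1)\ll L^{-1/2}e^{k^2L-2ky}$. Summing over $y$ shows that the replacement changes \eqref{star} by $O_m(1/B)+o(1)$.

Choose $\eta$ small, then $m$ large, then $B$ large. For large $T$ the average over $J$ is then as close to $1/12$ as we please, and this holds for every choice of $V_0\sim L$. If $B\to\infty$ with $B=o(L)$, divide $[V_0,V_0+B]$ into intervals of this fixed length. The leftover interval is negligible by Theorem~\ref{thm3}. This proves Theorem~\ref{thm4}.

\end{document}
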